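# Double Covers Determine the Logarithmic Bethe Error of Stable Zero-Field Ferromagnets up to a Universal Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe partition sum $Z_{\mathrm B}$ of a factor graph is a limit of averages over graph covers of growing degree. Vontobel has suggested that the average $Z_{\mathrm B,2}$ over double covers already accounts for much of the gap between $Z_{\mathrm B}$ and the partition sum $Z$. We prove this for all zero-field ferromagnetic Ising models whose uniform sum-product fixed point is linearly stable, the threshold case included. For these models,
$$(Z/Z_{\mathrm B,2})^2\le Z/Z_{\mathrm B}\le (Z/Z_{\mathrm B,2})^K,$$
where $K$ is an absolute constant. No further assumption is made on the graph, the couplings, or the size of the error. The proof rests on a cluster formula for double covers and on the fact that, in such a model, a typical cycle interacts with only a bounded total weight of cycles.

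## I. Introduction

Let $\mathsf N$ be a normal factor graph (NFG) with non-negative local functions and partition sum $Z(\mathsf N)$. Its Bethe partition sum $Z_{\mathrm B}(\mathsf N)$, obtained by minimizing the Bethe free energy [1], satisfies [2]
$$Z_{\mathrm B}(\mathsf N)=\limsup_{M\to\infty}Z_{\mathrm B,M}(\mathsf N),\qquad Z_{\mathrm B,M}(\mathsf N)\triangleq\big\langle Z(\tilde{\mathsf N})\big\rangle^{1/M}. \tag{1}$$
The average is taken over all $M$-covers $\tilde{\mathsf N}$ of $\mathsf N$.

Vontobel [3] proposed to study the error of this approximation through the factorization
$$\frac{Z}{Z_{\mathrm B}}=\frac{Z}{Z_{\mathrm B,2}}\cdot\frac{Z_{\mathrm B,2}}{Z_{\mathrm B}}, \tag{2}$$
and he developed a technique for analyzing the first factor for a class of log-supermodular NFGs. In [4] he put forward the heuristic square law
$$Z/Z_{\mathrm B}\approx(Z/Z_{\mathrm B,2})^2 \tag{3}$$
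and asked to what extent it can be made rigorous for some classes of NFGs.

The published evidence for (3) includes calculations for a single cycle [4], for permanents of special matrices [5], [6], and for worst-case bounds on permanents [7]. For binary log-supermodular NFGs, Ruozzi [8] proved that $Z/Z_{\mathrm B}$ and $Z/Z_{\mathrm B,2}$ are both at least one. These results do not give what the approach via (2) needs most, namely an upper bound on $Z/Z_{\mathrm B}$ in terms of $Z/Z_{\mathrm B,2}$ on arbitrary graphs.

We prove such a bound for the NFGs of [3] under two assumptions:

- Every local function is invariant under complementing all its arguments (*zero field*).
- The uniform fixed point of the sum-product algorithm (SPA) is linearly stable, possibly only marginally (*stability*).

For these NFGs, the first factor in (2) carries at most half, and at least a universal fraction, of $\ln(Z/Z_{\mathrm B})$. There is no additive error term. The statement is therefore equally informative when $\ln(Z/Z_{\mathrm B})$ is tiny, of order one, or proportional to the size of the graph. It covers the main example of [4] on every cubic graph, throughout the parameter range in which that paper applies its double-cover analysis. External fields and the unstable regime are not covered.

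The main difficulty arises near the stability threshold. There the natural zeta-function bound on $Z_{\mathrm B,2}$ diverges, and the loop series [9], [10] cannot be treated perturbatively. We instead express $Z^2/Z_{\mathrm B,2}^2$ through an expectation on the cover and estimate a first moment.

Several of our tools adapt known ideas. The cluster formula is a twisted form of the switching argument for random currents [11], [12], written in terms of an even subgraph and an independent percolation as in [13]. The estimate for intersecting cycles uses the Cartier–Foata identity [14], [15], in the spirit of the theory of hard-core lattice gases [16]. For the connection between the Bethe approximation and graph zeta functions, see [17].

### A. Overview

Section II introduces the models and states the main theorem. Section III derives the cluster formula for double covers. Section IV studies the cycles of stable graphs. Section V proves the main theorem and treats iterated covers and graphs of large girth. Section VI concludes.

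## II. Zero-Field Ferromagnetic NFGs and Their Finite Covers

Let $G=(V,E)$ be a finite graph without isolated vertices, possibly with loops and parallel edges, and with weights $t_e\in[0,1]$. The NFG $\mathsf N(G)$ has variables taking values in $\{\pm1\}$ and consists of

- an equality function node, scaled by $1/2$, for every vertex;
- a function node $1+t_e\sigma\sigma'$ of degree two for every edge $e$.

We write $Z(G)$ for $Z(\mathsf N(G))$, and likewise for $Z_{\mathrm B}$ and $Z_{\mathrm B,M}$. A uniformly random $M$-cover of $\mathsf N(G)$ is the NFG of a uniformly random $M$-cover of $G$.

For $F\subseteq E$, put $t^F\triangleq\prod_{e\in F}t_e$. Call $F$ *even* if every vertex has even degree in it. Expanding the product of the edge functions gives
$$Z(G)=\sum_{\eta\subseteq E\text{ even}}t^\eta. \tag{4}$$

Replacing a function node by a tree of function nodes with the same exterior function does not change the distribution of the partition sum of a random $M$-cover. Indeed, the tree lifts to $M$ disjoint copies. After the sheets are relabeled along these copies, the permutations on the other edges are still independent and uniform. Also, scaling a local function does not change the ratios in (2).

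**Example 1.** The class in [3] consists of the binary NFGs built from equality nodes and log-supermodular nodes of degree two or three. Suppose that every local function is non-zero and satisfies $f(\sigma)=f(-\sigma)$.

A node of degree two is then proportional to $1+t\sigma_1\sigma_2$ with $t\in[0,1]$. A node of degree three is proportional to $1+\sum_{i<j}c_{ij}\sigma_i\sigma_j$. The FKG inequality [18], applied with and without conditioning on $\sigma_k$, gives $0\le c_{ij}\le1$ and $c_{ij}\ge c_{ik}c_{jk}$.

It follows that $c_{ij}=t_it_j$ for some $t_1,t_2,t_3\in[0,1]$. If all $c_{ij}$ are positive, take $t_i^2=c_{ij}c_{ik}/c_{jk}$. Otherwise at most one of them is positive, and the claim is clear. The node is thus proportional to the star $\frac12\sum_{\sigma}\prod_i(1+t_i\sigma\sigma_i)$. Hence, up to the two operations above, every zero-field NFG in the class of [3] has the form $\mathsf N(G)$.

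Every edge of $G$ gives two arcs $a$ and $\bar a$, which inherit its weight. The *non-backtracking matrix* $\mathbf B$ is indexed by arcs. Its entry $B(a,b)$ equals $t_b$ if $b$ starts where $a$ ends and $b\ne\bar a$, and it equals $0$ otherwise. This matrix governs the linearization of the SPA at the uniform messages.

**Definition 2.** The weighted graph $G$ is *stable* if the spectral radius of $\mathbf B$ is at most $1$.

Covers of stable graphs are stable, because the row sums of $\mathbf B^\ell$ are preserved under lifting.

**Theorem 3.** Let $c\triangleq e^{-32/3}\ln(4/3)$ and $K\triangleq1+1/c<1.5\cdot10^5$. For every stable graph $G$ with weights in $[0,1]$,
$$\left(\frac{Z(G)}{Z_{\mathrm B,2}(G)}\right)^{2}\le\frac{Z(G)}{Z_{\mathrm B}(G)}\le\left(\frac{Z(G)}{Z_{\mathrm B,2}(G)}\right)^{K}. \tag{5}$$

We have not tried to optimize $K$.

**Example 4.** Both of the following models are taken from [4].

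- A single cycle whose weights have product $\xi$ is stable. It has $Z=1+\xi$, $Z_{\mathrm B,2}^2=1+\xi+\xi^2$, and $Z_{\mathrm B}=1$. Letting $\xi\to0$ shows that the exponent $2$ in (5) is optimal. Taking $\xi=1$ shows that $K$ cannot be replaced by a number below $2\ln2/\ln(4/3)\approx4.82$.
- Suppose that every node of an NFG has degree three, with value $1$ if its arguments agree and value $\theta\in(0,1]$ otherwise. This corresponds to a cubic graph with $t_e=(1-\theta)/(1+3\theta)$, which is stable exactly when $\theta\ge1/5$.

### A. Reduction to Graphs of Maximum Degree Three

Call $G$ *reduced* if it is simple, has maximum degree at most three, and has positive weights. Covers of reduced graphs are reduced. A *cycle* is a connected $2$-regular subgraph. In a reduced graph, the even sets are exactly the unions of vertex-disjoint cycles, and two cycles with a common vertex have a common edge.

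Define
$$L(G)\triangleq\sum_{\ell\ge1}\frac{\operatorname{tr}\mathbf B^\ell}{2\ell}\in[0,\infty].$$
The trace $\operatorname{tr}\mathbf B^\ell$ is the total weight of the rooted closed walks of length $\ell$ that are non-backtracking, also at the root.

Any $G$ can be made reduced in three steps:

1. Delete the edges of weight zero and any resulting isolated vertices.
2. Replace every other edge by a path with weights $1,t_e,1$.
3. Replace every vertex of degree above three by a tree of maximum degree three whose edges have weight one.

This preserves $Z$ and every $Z_{\mathrm B,M}$. It also induces a bijection between closed non-backtracking walks of positive weight, taken up to cyclic shift. The bijection preserves weights and numbers of periods, and it changes lengths by at most a constant factor. So it preserves $L$. It preserves stability too, since $G$ is stable if and only if $\sum_\ell x^\ell\operatorname{tr}\mathbf B^\ell/\ell$ converges for all $x\in(0,1)$.

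It therefore suffices to prove Theorem 3 for reduced graphs.

### B. First Bounds on Cover Averages

**Lemma 5.** For every $G$ and every $M\ge1$,
$$Z(G)\le Z_{\mathrm B,M}(G)^M\le e^{L(G)}.$$
If $G$ is stable, then $Z_{\mathrm B}(G)=1$.

*Proof:* We may assume that $G$ is reduced. An even set $\eta$ then covers exactly $|\eta|$ vertices. So the expected number of subgraphs of a random $M$-cover that project isomorphically onto $\eta$ is $M^{|\eta|}M^{-|\eta|}=1$. With (4), this gives the lower bound.

For the upper bound, consider an even set of the cover that consists of $r$ cycles with lengths $\ell_1,\dots,\ell_r$. It can be listed as an ordered tuple of rooted oriented cycles in $r!\prod_i2\ell_i$ ways. Each listing projects to a tuple of rooted closed non-backtracking walks in $G$.

Fix such a tuple of walks. Suppose that in total it visits the vertex $v$ exactly $k_v$ times and traverses the edge $e$ exactly $k_e$ times. It has no lift to vertex-disjoint cycles if some $k_v$ exceeds $M$. Otherwise, with $(M)_k\triangleq M(M-1)\cdots(M-k+1)$, the expected number of such lifts is
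$$\prod_v(M)_{k_v}\Big/\prod_e(M)_{k_e}. \tag{6}$$
Here the numerator counts the assignments of distinct sheets to the visits, and each assignment prescribes $k_e$ values of the permutation on $e$.

We have $k_e\le k_v$ for $e\ni v$, and $\sum_{e\ni v}k_e=2k_v$. Since $k^{-1}\ln(M)_k$ is non-increasing in $k$, this gives $\prod_{e\ni v}(M)_{k_e}\ge(M)_{k_v}^2$. Multiplying over $v$ shows that (6) is at most $1$. Summing over all tuples yields $Z_{\mathrm B,M}^M\le\sum_rL^r/r!$.

Now let $G$ be stable, and let $xG$ denote $G$ with all weights multiplied by $x\in(0,1)$. Then $L(xG)<\infty$, and (4) gives
$$1\le Z_{\mathrm B,M}(G)\le x^{-|E|}Z_{\mathrm B,M}(xG)\le x^{-|E|}e^{L(xG)/M}.$$
Let $M\to\infty$ and then $x\to1$. ∎

For stable $G$, the case $M=2$ gives $Z\cdot Z_{\mathrm B}\le Z_{\mathrm B,2}^2$. This is the first inequality in (5). The upper bound in Lemma 5 cannot give the second one, because $L=\infty$ when the spectral radius equals $1$.

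## III. Double Covers and Clusters

Let $G$ be reduced, and orient its edges arbitrarily. For $s\in\mathbb F_2^E$, the double cover $G_s$ has vertex set $V\times\mathbb F_2$. Lift number $i$ of the edge $e=(u,v)$ joins $(u,i)$ to $(v,i+s_e)$. Let $\pi$ denote the projection to $G$, and let $\langle\cdot\rangle$ denote the average over $s$.

For fixed $s$, consider the following random experiment, whose expectation we denote by $\mathbb E_s$.

- Draw an even set $\tilde\eta$ of $G_s$ with probability $t^{\tilde\eta}/Z(G_s)$.
- Independently, draw $\omega\subseteq E$ by including each edge $e$ independently with probability $t_e^2$.
- Put $H\triangleq\pi(\tilde\eta)\cup\omega$.

The components of $(V,H)$ are called *clusters*. Let $\kappa(H)$ be the number of clusters that contain a cycle.

**Lemma 6.** For every reduced $G$ and every $s$, we have $Z(G_s)\le Z(G)^2$. Moreover,
$$Z(G)^2\ \ge\ \Big\langle Z(G_s)\cdot\mathbb E_s\big[(4/3)^{\kappa(H)}\big]\Big\rangle. \tag{7}$$

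The first statement is a special case of the results in [3], [8].

*Proof:* Let $m_s(H)$ be $Z(G_s)$ times the probability of the outcome $H$. Let $\eta\subseteq H$ be the set of edges that have exactly one lift in $\tilde\eta$. We fix $H$ and $\eta$ and sum over $\omega$.

- An edge in $\eta$ has two possible states, one for each lift, and each has weight $t_e$.
- An edge in $H\setminus\eta$ has two possible states. Either both lifts lie in $\tilde\eta$, or neither does and $e\in\omega$. Each has weight $t_e^2$.
- An edge outside $H$ has weight $1-t_e^2$.

For $e\in H$, let $x_e\in\mathbb F_2$ indicate whether lift $0$ lies in $\tilde\eta$. Lift $1$ then has the indicator $x_e+\eta_e$. The set $\tilde\eta$ is even if and only if $\eta$ is even and
$$\sum_{e\in H:\ e\ni v}x_e=\sum_{e\text{ with head }v}s_e\eta_e\qquad\text{for all }v\in V.$$

This linear system is solvable if and only if $\sum_{e\in\eta\cap Q}s_e=0$ for every cluster $Q$. In that case it has $2^{\beta(H)}$ solutions, where $\beta(H)$ is the dimension of the cycle space of $H$. Put
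$$W(H)\triangleq2^{\beta(H)}\prod_{e\in H}t_e^2\prod_{e\notin H}(1-t_e^2).$$
We obtain the cluster formula
$$m_s(H)=W(H)\prod_Q\ \sum_{\substack{\eta\subseteq Q\text{ even}\\ \sum_{e\in\eta}s_e=0}}\frac1{t^\eta}. \tag{8}$$
In particular, $m_s(H)\le m_0(H)$. Since $\sum_Hm_0(H)=Z(G_0)=Z(G)^2$, the first statement follows.

Next, let $A_Q\triangleq\sum_{\eta\subseteq Q\text{ even}}1/t^\eta$. For a uniformly random $s$, a non-empty $\eta$ satisfies the parity condition in (8) with probability $1/2$. Different clusters involve disjoint coordinates of $s$. Hence
$$m_0(H)=W(H)\prod_QA_Q,\qquad\langle m_s(H)\rangle=W(H)\prod_Q\frac{A_Q+1}2.$$

If $Q$ is a tree, then $A_Q=1$. Otherwise $A_Q\ge2$, because all weights are at most one, and so $2A_Q/(A_Q+1)\ge4/3$. Thus $m_0(H)\ge(4/3)^{\kappa(H)}\langle m_s(H)\rangle$. Summing over $H$ gives (7). ∎

In view of (7), our goal is to show that $\mathbb E_s[\kappa]$ is at least a constant multiple of $\ln Z(G_s)$ for every $s$.

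## IV. Cycles of Stable Graphs

Let $\mathcal C$ be the set of cycles of a simple graph $G$. Write $C\sim D$ if the cycles $C$ and $D$ have a common vertex; in particular, $C\sim C$. Define
$$S(G)\triangleq\sum_{C\in\mathcal C}t^C,\qquad I(G)\triangleq\sum_{(C,D):\ C\sim D}t^Ct^D.$$
All estimates below are trivial if $S(G)=0$, so we assume $S(G)>0$.

### A. Vertex-Disjoint Cycles

For $\mathcal F\subseteq\mathcal C$ and $x\ge0$, let $Y_x(\mathcal F)$ be the sum of $\prod_C(x\,t^C)$ over all sets of pairwise vertex-disjoint cycles in $\mathcal F$. Then $Z(G)\ge Y_1(\mathcal C)$, with equality if $G$ is reduced. Dropping all disjointness constraints that involve cycles of $\mathcal F$ gives
$$Y_x(\mathcal C)\le Y_x(\mathcal C\setminus\mathcal F)\cdot\exp\Big(x\sum_{C\in\mathcal F}t^C\Big). \tag{9}$$

**Lemma 7.** For every simple graph $G$,
$$\ln Z(G)\ge S(G)\int_0^1e^{-xI(G)/S(G)}\,dx.$$
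If $G$ is reduced, then also $\ln Z(G)\le S(G)$.

*Proof:* The second statement is (9) with $\mathcal F=\mathcal C$ and $x=1$. For the first, put $d(C)\triangleq\sum_{D\sim C}t^D$. By (9) and Jensen's inequality,
$$\frac{d}{dx}\ln Y_x(\mathcal C)=\sum_Ct^C\,\frac{Y_x(\{D:D\not\sim C\})}{Y_x(\mathcal C)}\ge\sum_Ct^Ce^{-xd(C)}\ge S\,e^{-xI/S}.$$
Integrate over $x\in[0,1]$. ∎

### B. Intersecting Cycles

We use the Cartier–Foata identity [14], [15] in the following form. A *circuit* of a square matrix $\mathbf B$ is a cyclic sequence of distinct indices, and its weight is the product of the entries along it. Call two words of circuits equivalent if one arises from the other by repeatedly exchanging neighboring circuits that have no common index. If $\mathbf B$ is non-negative with spectral radius below $1$, then the sum over all equivalence classes of the product of the circuit weights equals $1/\det(\mathbf 1-\mathbf B)$, where $\mathbf 1$ is the identity matrix. In particular, this sum is finite.

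**Lemma 8.** If $G$ is reduced and stable, then $I(G)\le S(G)$.

*Proof:* By scaling the weights and using continuity, we may assume that the spectral radius is below $1$. An oriented cycle $C$ of $G$ is a circuit of $\mathbf B$ with weight $t^C$.

Consider a sequence $C_0\sim C_1\sim\dots\sim C_r$. Consecutive cycles share an edge, since $G$ is reduced. We can therefore orient the cycles one after the other so that consecutive ones share an arc. The resulting word admits no exchange, so it is alone in its equivalence class. Different sequences thus give different classes, and
$$\sum_{r\ge0}\ \sum_{C_0\sim\dots\sim C_r}\ \prod_{i=0}^rt^{C_i}<\infty. \tag{10}$$

Let $\mathbf u$ be the vector with entries $u_C=\sqrt{t^C}$. Let $\mathbf T$ be the symmetric matrix with entries $u_Cu_D$ for $C\sim D$ and $0$ otherwise. The inner sum in (10) equals $\mathbf u^{\mathsf T}\mathbf T^r\mathbf u$. Moreover, $\mathbf u^{\mathsf T}\mathbf u=S$ and $\mathbf u^{\mathsf T}\mathbf T\mathbf u=I$. The spectral theorem and Jensen's inequality give
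$$\mathbf u^{\mathsf T}\mathbf T^{2r}\mathbf u\ge S\,(I/S)^{2r}.$$
Together with (10), this forces $I\le S$. ∎

Lemmas 5, 7, and 8 immediately give the following result. It says that the single-cycle terms of the loop series determine the logarithmic Bethe error within a factor of $1.6$.

**Theorem 9.** If $G$ is reduced and stable, then
$$(1-e^{-1})\,S(G)\ \le\ \ln\frac{Z(G)}{Z_{\mathrm B}(G)}=\ln Z(G)\ \le\ S(G).$$

### C. Cycles Joined by a Path

The edges of $\omega$ can join cycles that do not intersect. To account for this, define
$$J(C,D)\triangleq\begin{cases}1&\text{if }C\sim D,\\[2pt] \sum_P(t^P)^2&\text{otherwise.}\end{cases}$$
The sum runs over the paths $P$ from $C$ to $D$ whose inner vertices lie on neither cycle. The next bound is obtained by passing to a further double cover, in which two cycles joined by a path become a single cycle.

**Lemma 10.** If $G$ is reduced and stable, then
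$$\sum_{(C,D)}t^Ct^DJ(C,D)\le\frac{16}3\,S(G).$$

*Proof:* A *dumbbell* consists of an unordered pair of vertex-disjoint cycles $C,D$ and a path $P$ as above. Its weight is $t^Ct^D(t^P)^2$. Let $R$ be the total weight of all dumbbells. The sum in the lemma equals $I(G)+2R$.

Call a cycle $C$ *twisted* in $G_s$ if $\sum_{e\in C}s_e=1$. We exhibit two kinds of cycles of $G_s$.

- With probability $1/2$, a given cycle $C$ is not twisted. It then lifts to two cycles of weight $t^C$.
- With probability $1/4$, both cycles of a given dumbbell are twisted. The preimage of $C$ is then a single cycle, which the two lifts of the endpoint of $P$ divide into two halves of weight $t^C$. The same holds for $D$. One half over $C$, one half over $D$, and both lifts of $P$ form a cycle. This gives four cycles, each having the weight of the dumbbell.

Cycles that come from different cycles or dumbbells of $G$ have different projections. Hence $\langle S(G_s)\rangle\ge S(G)+R$.

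On the other hand, $G_s$ is reduced and stable. By Theorem 9 and Lemma 6,
$$(1-e^{-1})\,S(G_s)\le\ln Z(G_s)\le2\ln Z(G)\le2S(G).$$
Therefore $R\le\frac{e+1}{e-1}S(G)\le\frac{13}6S(G)$. With Lemma 8 we get $I(G)+2R\le\frac{16}3S(G)$. ∎

## V. From Double Covers to the Bethe Approximation

### A. Proof of the Main Theorem

**Lemma 11.** If $G$ is reduced and stable, then for every $s$,
$$\mathbb E_s[\kappa(H)]\ge e^{-32/3}\,S(G_s).$$

*Proof:* In this proof, $\mathcal C$, $Y_1$, and $J$ refer to $G_s$. Call two cycles $C,D\in\mathcal C$ *linked* if $\pi(C)$ and $\pi(D)$ are joined by a path in $\omega$, possibly of length zero. Let $\mathcal F_\omega(C)$ be the set of cycles linked to $C$, and let $d_\omega(C)$ be their total weight. This set contains every cycle that meets $C$, including $C$ itself.

*Isolated cycles give clusters.* Call $C$ *isolated* if it is one of the cycles of $\tilde\eta$ and is linked to no other cycle of $\tilde\eta$. Its cluster then consists of $\pi(C)$ and the components of $\omega$ that meet $\pi(C)$. This cluster meets the projection of no other cycle of $\tilde\eta$. It contains a cycle, because $\pi(C)$ is the trace of a closed non-backtracking walk. So $\kappa(H)$ is at least the number of isolated cycles.

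Since $\tilde\eta$ and $\omega$ are independent, (9) gives
$$\Pr(C\text{ is isolated}\mid\omega)=t^C\,\frac{Y_1(\mathcal C\setminus\mathcal F_\omega(C))}{Y_1(\mathcal C)}\ge t^Ce^{-d_\omega(C)}. \tag{11}$$

*The probability of a link.* Let $C'$ be the image of $C$ under the exchange of the two sheets. We claim that
$$\Pr(C\text{ and }D\text{ are linked})\le J(C,D)+J(C',D). \tag{12}$$

The vertices lying over $\pi(C)$ are exactly those of $C$ and $C'$. If $\pi(C)$ and $\pi(D)$ meet, then $D\sim C$ or $D\sim C'$, and (12) is trivial.

Otherwise, a link requires that $\omega$ contain a path $P$ from $\pi(D)$ to $\pi(C)$ whose inner vertices avoid both. A given such path lies in $\omega$ with probability $(t^P)^2$. It has a lift that starts on $D$. This lift has the same weight, ends on $C$ or on $C'$, and has no inner vertex on $C$, $C'$, or $D$. Different paths have different lifts, so the union bound proves (12).

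*Averaging.* The map $C\mapsto C'$ is a weight-preserving bijection of $\mathcal C$. By (12) and Lemma 10, applied to $G_s$,
$$\sum_Ct^C\,\mathbb E[d_\omega(C)]\le2\sum_{(C,D)}t^Ct^DJ(C,D)\le\frac{32}3\,S(G_s).$$
Now sum (11) over $C$ and average over $\omega$. Jensen's inequality, with $C$ drawn with probability $t^C/S(G_s)$, gives the lemma. ∎

*Proof of Theorem 3:* We may assume that $G$ is reduced. The first inequality was obtained in Section II-B. For the second, Jensen's inequality and Lemmas 11 and 7 give, for every $s$,
$$\mathbb E_s\big[(4/3)^{\kappa(H)}\big]\ge(4/3)^{\mathbb E_s[\kappa(H)]}\ge e^{cS(G_s)}\ge Z(G_s)^c.$$
Inserting this into (7) and using convexity once more, we obtain
$$Z(G)^2\ge\big\langle Z(G_s)^{1+c}\big\rangle\ge Z_{\mathrm B,2}(G)^{2(1+c)}. \tag{13}$$
Hence
$$\ln\frac{Z(G)}{Z_{\mathrm B,2}(G)}\ge\frac{c}{1+c}\ln Z(G)=\frac1K\ln Z(G).$$
Since $Z_{\mathrm B}(G)=1$ by Lemma 5, this is the second inequality in (5). ∎

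### B. Iterated Double Covers

The heuristic derivation of (3) in [4] assumes that the logarithmic error decays geometrically when the degree of the cover is doubled repeatedly. For iterated double covers of stable graphs, geometric decay holds at a rate that does not depend on the graph.

**Corollary 12.** Let $G^{(0)}=G$ be stable, and let $G^{(k+1)}$ be a uniformly random double cover of $G^{(k)}$. Then
$$0\le\mathbb E\left[\ln\frac{Z(G^{(k)})^{1/2^k}}{Z_{\mathrm B}(G)}\right]\le(1+c)^{-k}\,\ln\frac{Z(G)}{Z_{\mathrm B}(G)}.$$

*Proof:* Every $G^{(k)}$ is stable and satisfies $Z(G^{(k)})\ge1=Z_{\mathrm B}(G)$. By concavity of the logarithm and (13),
$$\mathbb E\big[\ln Z(G^{(k+1)})\,\big|\,G^{(k)}\big]\le2\ln Z_{\mathrm B,2}(G^{(k)})\le\frac2{1+c}\ln Z(G^{(k)}).$$
The claim follows by induction on $k$. ∎

### C. Graphs of Large Girth

When the row sums of $\mathbf B$ stay away from one and the girth is large, an elementary argument shows that the exponent tends to $2$.

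**Proposition 13.** Let $G$ have girth at least $g\ge3$, and let all row sums of $\mathbf B$ be at most $\lambda<1$. Suppose that
$$\varepsilon\triangleq\max_{\ell\ge g}\frac{\ell\lambda^\ell}{1-\lambda}<1.$$
Then, for every $M\ge2$,
$$\Big(1-\frac1M\cdot\frac{1+\varepsilon}{1-\varepsilon}\Big)\ln\frac Z{Z_{\mathrm B}}\ \le\ \ln\frac Z{Z_{\mathrm B,M}}\ \le\ \Big(1-\frac1M\Big)\ln\frac Z{Z_{\mathrm B}}.$$

*Proof:* The non-backtracking continuations of length $m$ of any arc have total weight at most $\lambda^m$.

A closed non-backtracking walk that is not a cycle repeats a vertex. Take a shortest closed segment of it, reading the walk cyclically. This segment is a cycle $C$. The rest of the walk is closed too, so it has length at least $|C|$. Each cycle can be rooted and oriented in $2|C|$ ways, and each walk, taken up to cyclic shift, contributes at most half its weight to $L$. Therefore
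$$L-S\le\sum_Ct^C|C|\sum_{m\ge|C|}\lambda^m\le\varepsilon S.$$

Next, let $C\sim D$ with $|D|\ge|C|$, and fix an orientation of $C$. At a common vertex, at least one orientation of $D$ continues the incoming arc of $C$ without backtracking. The same estimate then gives $I\le2\varepsilon S$, and Lemma 7 gives $\ln Z\ge S-I/2\ge(1-\varepsilon)S$.

By Lemma 5, we have $Z_{\mathrm B}=1$ and
$$\ln Z\le M\ln Z_{\mathrm B,M}\le L\le\frac{1+\varepsilon}{1-\varepsilon}\ln Z.$$
This is equivalent to the claim. ∎

For the cubic model of Example 4 with fixed $\theta\in(1/5,1)$, it follows that
$$\ln(Z/Z_{\mathrm B})=(2+o(1))\ln(Z/Z_{\mathrm B,2})$$
as the girth tends to infinity, uniformly in the number of nodes.

## VI. Conclusion and Outlook

For stable zero-field ferromagnets, the logarithmic Bethe error and its double-cover part agree up to universal constant factors. On reduced graphs, both are also comparable to the total weight of the cycles.

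Our proof needs both hypotheses. The zero-field assumption gives the expansion (4) and the cluster formula. Stability identifies $Z_{\mathrm B}$ and yields Lemma 8. We do not know whether the second inequality in (5) holds with a universal exponent in the unstable regime or in the presence of external fields.

The constant $K$ obtained here is surely far too large. It would be interesting to know whether the single cycle of weight one is extremal, that is, whether the best exponent is $2\ln2/\ln(4/3)$.
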